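# Monte-Carlo optimization in stochastic networks needs few samples: Chernoff bounds for the maximum flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Resources in an unreliable network are often allocated by optimizing over a random sample of failure configurations. The known guarantees for this method require a sample that grows linearly with the number of allocation variables. We show that with independent failures and comparable link capacities, a sample polylogarithmic in the size of the network is enough, on any topology. The reason is a new concentration inequality. Up to a squared logarithm, the maximum flow of any such network obeys the Chernoff bound of a sum of independent variables with the same mean. For acyclic networks whose unreliable links have unit capacity we remove the logarithms. There the variance of the maximum flow is at most a universal constant times its mean, and $\Theta(1/\epsilon^2)$ samples are necessary and sufficient for integer allocations, however large the network is.

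## 1 Introduction

Transportation, communication and supply networks must be provisioned before it is known which of their links will work. The value of an allocation is then an average over exponentially many failure configurations. The standard remedy is to draw $N$ configurations and optimize the sample average [13]. The resulting program contains $N$ copies of the network, so the size of $N$ decides which problems can be solved.

Hauskrecht and Singliar [11] analyzed this method for allocating $n$ producer and consumer capacities. They proved that a sample essentially linear in $n$ suffices. They also observed that far smaller samples work in practice, and asked how the structure of networks could be exploited. Convexity alone cannot provide the answer. Although the general bound has been sharpened [9], sample average optimization of convex functions can require a sample linear in the dimension [10, 7]. Regularized and stochastic gradient methods avoid this dependence [15], but they change the algorithm and need a convex allocation space.

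We show that the unmodified method needs very few samples in networks with independent failures. Our main results concern the maximum flow $F$ of a network with $m$ arcs.

- If capacities are at least 1, and at most $U$ on unreliable arcs, then $F$ has Chernoff tails with variance $O(U^2\log^2 m\cdot(EF+1))$. The topology and the failure probabilities are arbitrary (Theorem 1).
- If the network is acyclic, capacities are integers and unreliable arcs have capacity 1, then $F$ has Chernoff tails with variance $O(EF)$ (Theorem 2).

Consequently $O(U^2\log^2m\cdot\epsilon^{-2}\log(1/\epsilon))$ samples solve the allocation problem to within an $\epsilon$ fraction of the total value at stake. In the acyclic case $O(\epsilon^{-2})$ samples suffice for integer allocations.

The difficulty is that neither the length of the flow paths nor the number of failed arcs in a minimum cut is bounded in terms of $F$. Certificate arguments therefore do not apply directly. Zhang [16] and Rossignol and Théret [14] prove concentration on supercritical lattices by first bounding the number of edges in a minimum cut, using the geometry of the lattice. Karger's sampling theorem [12] needs an undirected graph in which every cut is large. On general networks, the van den Berg–Kesten inequality [5] controls the upper tail, but only at the scale of the mean. Aldous [2] bounds the variance by the mean on general graphs for shortest paths with exponential lengths, using a monotone exploration. We know of no earlier inequality that makes $F/EF$ concentrate on arbitrary networks.

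Our proofs use the fact that the *working* arcs of a minimum cut are few and determine the cut. We combine this with several known ideas: the comparison of working and failed arcs around a cluster, due to Aizenman, Kesten and Newman [1]; the entropy method [6]; and revealing coordinates in random order, as in [8]. For Theorem 2 we adapt the replay of an online learner from its mistakes [4] and its combination with chaining [3].

We first formulate the allocation problem and reduce it to maximum flows. Next we prove the two concentration inequalities. Finally we derive the sample bounds and give a matching example.

## 2 Two-stage allocation problem

The network is a finite directed graph. Arc $e$ has capacity $c_e>0$. It works ($s_e=1$) with probability $p_e$ and fails ($s_e=0$) with probability $q_e=1-p_e$, independently of the other arcs. It is *unreliable* if $0<p_e<1$. Arcs that never work are deleted.

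This model covers the usual variants. A node that has a capacity or can fail is split into two nodes joined by an arc. An undirected link $uv$ is replaced by arcs $ua,va,ab,bu,bv$ of the same capacity, where $a,b$ are new nodes and only $ab$ can fail.

Following [11], there are $n\ge2$ terminals, each a producer or a consumer. Terminal $v$ has capacity $c_v$ and second-stage price $r_v$. The first stage selects $\mathbf x$ from a set $\mathbf X\subseteq\prod_v[0,c_v]$. The second stage observes $\mathbf s$ and selects amounts $0\le y_v\le x_v$ that can be shipped from producers to consumers over the working arcs:

$$f_2(\mathbf x,\mathbf s)=\max_{\mathbf y}\Big[\sum_{v\text{ producer}}r_v(x_v-y_v)-\sum_{v\text{ consumer}}r_v(x_v-y_v)\Big].$$

The expected utility and its sample average are

$$Q(\mathbf x)=f_1(\mathbf x)+Ef_2(\mathbf x,\mathbf s),\qquad Q_N(\mathbf x)=f_1(\mathbf x)+\frac1N\sum_{i=1}^Nf_2(\mathbf x,\mathbf s^i),$$

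where $\mathbf s^1,\dots,\mathbf s^N$ are independent configurations. The set $\mathbf X$ and the function $f_1$ are arbitrary, provided the maximizers $\mathbf x^*$ of $Q$ and $\mathbf x_N^*$ of $Q_N$ exist.

**Objective.** Choose units so that all arc and terminal capacities are at least 1. Let $U\ge1$ bound the capacities of the unreliable arcs. Put

$$B=\sum_vc_v\ge n,\qquad \Delta=\max_v r_v-\min_v r_v>0 .$$

The product $\Delta B$ is the scale of the value that failures put at risk. We seek a small $N$ for which $Q(\mathbf x^*)-Q(\mathbf x_N^*)<\epsilon\Delta B$ with probability at least $1-\delta$, where $0<\epsilon\le1$. The bound of [11] has order $n/\epsilon^2$, up to logarithms, whenever the range of $f_2$ has order $\Delta B$.

**Reduction to maximum flows.** Write $f_2$ as a linear function of $\mathbf x$ plus

$$g(\mathbf x,\mathbf s)=\max_{\mathbf y}\Big[\sum_{v\text{ consumer}}r_vy_v-\sum_{v\text{ producer}}r_vy_v\Big].$$

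For a price $z$, join a new source to every producer with $r_v\le z$, and join every consumer with $r_v>z$ to a new sink. These arcs are reliable and have capacity $x_v$, and they are omitted if $x_v=0$. Let $F_z(\mathbf x,\mathbf s)$ be the maximum flow of this network.

**Lemma 1** $\;g(\mathbf x,\mathbf s)=\int_{\min r}^{\max r}F_z(\mathbf x,\mathbf s)\,dz$.

**Proof.** Decompose an optimal shipment into paths and cycles. A unit sent from $u$ to $v$ earns at most $\int\mathbf 1[r_u\le z<r_v]\,dz$. The paths with $r_u\le z<r_v$ form a feasible flow for $F_z$. This proves "$\le$".

By linear programming duality, $g$ is the minimum over node potentials $\phi$ of

$$\sum_{e=(u,w)}c_es_e(\phi_w-\phi_u)_++\sum_{v\text{ producer}}x_v(\phi_v-r_v)_++\sum_{v\text{ consumer}}x_v(r_v-\phi_v)_+ .$$

This expression is the integral over $z$ of the capacity, in the network for $F_z$, of the cut consisting of the source and $\{v:\phi_v\le z\}$. This proves "$\ge$". ∎

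## 3 Concentration of the maximum flow

Fix a network with source $\sigma$, sink $\tau$ and maximum flow $F(\mathbf s)$. In this section capacities are restricted only as stated in the theorems. We will prove bounds of the form

$$\ln Ee^{\lambda(F-EF)}\le2\alpha\gamma\lambda^2\qquad\text{for }|\lambda|\le\frac1{2\alpha}.\tag{1}$$

Expanding at $\lambda=0$, and applying Markov's inequality with $\lambda=\pm t/(4\alpha(\gamma+t))$, shows that (1) implies

$$\operatorname{Var}F\le4\alpha\gamma,\qquad P(|F-EF|\ge t)\le2\exp\Big(-\frac{t^2}{8\alpha(\gamma+t)}\Big).$$

### 3.1 Minimum cuts and tilted distributions

A *cut* is a node set that contains $\sigma$ but not $\tau$. For any node set, $\operatorname{cap}$ denotes the total capacity of the working arcs leaving it. This function is submodular, so minimum cuts are closed under intersection and union.

Let $S(\mathbf s)$ be the smallest minimum cut, and let $T(\mathbf s)$ be the complement of the largest. Let $C(\mathbf s)$ be the set of working arcs leaving $S$, and $C'(\mathbf s)$ the set of working arcs entering $T$. Each of these two sets has total capacity $F$.

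For an unreliable arc $e=(v,w)$ define

$$a_e=\mathbf 1[v\in S,\ e\notin C],\qquad b_e=\mathbf 1[w\in T,\ e\notin C'].$$

Let $\mathbf s^{e,0}$ and $\mathbf s^{e,1}$ denote $\mathbf s$ with $s_e$ set to 0 and to 1. Call $e$ *pivotal* if $F(\mathbf s^{e,1})>F(\mathbf s^{e,0})$.

**Lemma 2**

1. *$S$ is the set of nodes reachable from $\sigma$ along working arcs outside $C$. Likewise, $T$ is the set of nodes that reach $\tau$ along working arcs outside $C'$.*
2. *If $e$ is not pivotal, each of $\mathbf 1[v\in S]$, $a_e$ and $b_e$ takes the same value at $\mathbf s^{e,0}$ and $\mathbf s^{e,1}$.*
3. *If $e$ is pivotal, then $a_e=b_e=1$ at $\mathbf s^{e,0}$, and $a_e+b_e\le1$ at $\mathbf s^{e,1}$.*

**Proof.** In parts 1 and 2, the claims about $T$ and $b_e$ follow from those about $S$ and $a_e$ by reversing all arcs.

1. The reachable set lies in $S$, and all working arcs leaving it lie in $C$. It is therefore a minimum cut, and so equals $S$.

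2. The minimum cuts of $\mathbf s^{e,1}$ are exactly the minimum cuts of $\mathbf s^{e,0}$ that $e$ does not leave. Hence $e\notin C$ in both configurations. Moreover, $v\notin S$ exactly when some minimum cut omits $v$. The arc $e$ does not leave such a cut, so this condition is the same in both configurations.

3. The arc $e$ must leave every minimum cut of $\mathbf s^{e,0}$. In that configuration $v\in S$, $w\in T$ and $e$ has failed, so $a_e=b_e=1$. At $\mathbf s^{e,1}$, the equality $a_e=1$ forces $w\in S$, and hence $b_e=0$. ∎

Let $\mu$ be the product distribution of the unreliable arcs. For a fixed $\lambda$ define

$$\nu(\mathbf s)=\frac{e^{\lambda F(\mathbf s)}\mu(\mathbf s)}{Z},\qquad Z=E_\mu e^{\lambda F},\qquad D=\mathrm{KL}(\nu\,\|\,\mu).$$

Conditioning $\nu$ on the states of some arcs gives the same construction for the network in which those arcs are deleted or made reliable. Averaging over $s_e$ shows that every function $h$ satisfies

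$$E_\nu[(p_e-s_e)h]=\frac{p_eq_e}{Z}\,E_\mu\Big[e^{\lambda F(\mathbf s^{e,0})}h(\mathbf s^{e,0})-e^{\lambda F(\mathbf s^{e,1})}h(\mathbf s^{e,1})\Big].\tag{2}$$

We use three standard facts about relative entropy [6]. The first is that the divergence of Bernoulli$(p+d)$ from Bernoulli$(p)$ is at most $d^2/(p(1-p))$. The other two are the following lemmas.

**Lemma 3** *Let $\Gamma$ range over a countable set. Suppose $E_\mu e^{h_\Gamma}\le1$ for every $\Gamma$, and $\sum_\Gamma e^{-\ell(\Gamma)}\le1$. Then every choice $\Gamma=\Gamma(\mathbf s)$ satisfies*

$$E_\nu\, h_{\Gamma(\mathbf s)}(\mathbf s)\le D+E_\nu\,\ell(\Gamma(\mathbf s)).$$

**Proof.** Apply the inequality $E_\nu h\le D+\ln E_\mu e^h$ to $h=\ln\sum_\Gamma e^{h_\Gamma-\ell(\Gamma)}$. ∎

**Lemma 4** *Let $G\ge0$ differ from $F$ by a constant. If $D\le\alpha\lambda^2E_\nu G$ for all $|\lambda|\le1/(2\alpha)$, then (1) holds with $\gamma=EG$.*

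**Proof.** Let $\psi(\lambda)=\ln Ee^{\lambda G}$. Then $E_\nu G=\psi'$ and $D=\lambda\psi'-\psi$, so the hypothesis says $(\psi/\lambda)'\le\alpha\psi'$. Integrating between 0 and $\lambda$ gives $\psi-\lambda EG\le\alpha\lambda\psi$ for either sign of $\lambda$. Therefore

$$\psi-\lambda EG\le\frac{\alpha\lambda^2EG}{1-\alpha\lambda}\le2\alpha\lambda^2EG. \qquad ∎$$

### 3.2 General networks

**Theorem 1** *Consider a network with at most $m$ arcs, at most $n_0$ of which have capacity below 1. Suppose every unreliable arc has capacity at most $U$, where $U\ge1$. Then (1) holds with*

$$\alpha=128\,U^2(1+\ln m)^2,\qquad\gamma=EF+n_0+1 .$$

**Proof.** Put $L=1+\ln m$, $G=F+n_0+1$ and $\kappa=|\lambda|U$. The range $|\lambda|\le1/(2\alpha)$ ensures that $\kappa\le1/4$ and $64L\kappa^2\le1/2$. Let $\nu_e$ and $\mu_e$ denote the marginals on an unreliable arc $e$. We first show that

$$\sum_e\mathrm{KL}(\nu_e\|\mu_e)\le64\kappa^2\,(D+L\,E_\nu G).\tag{3}$$

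*Step 1: the bias of one arc.* Define

$$\pi_e=Z^{-1}E_\mu\big[e^{\lambda F(\mathbf s^{e,0})}\mathbf 1[e\text{ pivotal}]\big],\qquad\theta_e=(2-e^\kappa)\pi_e,\qquad W=\sum_ep_eq_e\theta_e^2 .$$

One unreliable arc changes $F$ by at most $U$. Hence $\pi_e\le e^\kappa$, and $0\le\theta_e\le1$. Equation (2) with $h=1$ gives

$$|E_\nu s_e-p_e|\le(e^\kappa-1)p_eq_e\pi_e\le2\kappa\,p_eq_e\theta_e ,$$

since $(e^\kappa-1)/(2-e^\kappa)\le2\kappa$ for $\kappa\le1/4$. The left side of (3) is therefore at most $4\kappa^2W$.

Next take $h=a_e+b_e$ in (2). By Lemma 2, the bracket vanishes when $e$ is not pivotal, and it is at least $(2-e^\kappa)e^{\lambda F(\mathbf s^{e,0})}$ when $e$ is pivotal. Thus $E_\nu[(p_e-s_e)(a_e+b_e)]\ge p_eq_e\theta_e$. Multiplying by $\theta_e$ and summing gives

$$W\le E_\nu\sum_e\theta_e(p_e-s_e)a_e+E_\nu\sum_e\theta_e(p_e-s_e)b_e .\tag{4}$$

*Step 2: exploring a cut.* Fix a set $\Gamma$ of arcs. Search the network from $\sigma$ without using $\Gamma$: examine, one at a time, the arcs outside $\Gamma$ whose tails have been reached, and traverse those that work. Let $X_\Gamma$ be the sum of $\theta_e(p_e-s_e)$ over the unreliable arcs examined.

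Under $\mu$, the state of each newly examined arc is independent of the search so far. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$E_\mu e^{\theta_e(p_e-s_e)/4}\le e^{p_eq_e\theta_e^2/16}.$$

Applying this at each step of the search yields $E_\mu\exp(X_\Gamma/4-W/16)\le1$.

Let $\ell(\Gamma)=1+|\Gamma|\ln m$. Then $\sum_\Gamma e^{-\ell(\Gamma)}\le e^{-1}(1+1/m)^m\le1$. Now choose $\Gamma=C(\mathbf s)$. By Lemma 2, the search examines exactly those unreliable arcs for which $a_e=1$. Also $|C|\le F+n_0$, so $\ell(C)\le LG$. Lemma 3 gives

$$E_\nu\sum_e\theta_e(p_e-s_e)a_e\le W/4+4(D+L\,E_\nu G).$$

Searching backward from $\tau$ with $\Gamma=C'(\mathbf s)$ gives the same bound for the sum with $b_e$. Substituting both in (4) yields $W\le16(D+LE_\nu G)$. This proves (3).

*Step 3: from marginals to the joint distribution.* Reveal the $k$ unreliable arcs in uniformly random order, and expand $D$ by the chain rule. Suppose a set $A$ of $j$ arcs has been revealed, with states $\mathbf s_A$. The next arc is uniform among the other $k-j$. Apply (3) to the network in which $\mathbf s_A$ is fixed. The next term of the chain rule is then at most

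$$\frac{64\kappa^2}{k-j}\Big(\mathrm{KL}\big(\nu(\cdot\mid\mathbf s_A)\,\|\,\mu(\cdot\mid\mathbf s_A)\big)+L\,E_\nu[G\mid\mathbf s_A]\Big).$$

By the chain rule again, the conditional divergence here has $\nu$-average at most $D$. Since $\sum_{j<k}1/(k-j)\le L$, we obtain

$$D\le64L\kappa^2(D+L\,E_\nu G).$$

As $64L\kappa^2\le1/2$, this gives $D\le128L^2\kappa^2E_\nu G=\alpha\lambda^2E_\nu G$. Lemma 4 completes the proof. ∎

### 3.3 Acyclic networks

One logarithm in Theorem 1 pays for naming the arcs of a cut, and the other for the random order. In an acyclic network we can reveal the arcs in topological order and describe the cut by successive approximations.

**Theorem 2** *Consider an acyclic network with integer capacities in which every unreliable arc has capacity 1. Then (1) holds with $\alpha=100$ and $\gamma=EF$. In particular:*

- $\operatorname{Var}F\le400\,EF$;
- $P(|F-EF|\ge t)\le2\exp\big(-t^2/(800(EF+t))\big)$.

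Independent parallel arcs show that both bounds are optimal up to the constants, the second for $t\le EF$.

**Proof.** *Step 1: reductions.* It suffices to prove (1) with $\gamma=EF+1$. Indeed, apply that bound to $R$ independent copies of the network joined in parallel, divide by $R$, and let $R\to\infty$.

We may also assume that every unreliable arc has $p_e=1/2$. Adding such an arc to a two-terminal network in series changes its connection probability from $p$ to $p/2$. Adding it in parallel changes $p$ to $(1+p)/2$. A series-parallel network preceded by a reliable unit arc can therefore simulate a unit arc with any dyadic probability. The claim does not involve the size of the network, so it extends to all probabilities by continuity.

Finally, replace each unreliable arc $(v,w)$ by a reliable unit arc $(v,z)$ and an unreliable unit arc $(z,w)$, where $z$ is a new node. List the new nodes as $z_1,\dots,z_k$ in topological order. Let $s_i$ be the state of the arc leaving $z_i$. In this proof write

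$$\xi_i=1-2s_i,\qquad a_i=\mathbf 1[z_i\in S].$$

We claim that

$$a_i(\mathbf s^{i,0})-a_i(\mathbf s^{i,1})=F(\mathbf s^{i,1})-F(\mathbf s^{i,0})\in\{0,1\}.\tag{5}$$

If the arc is not pivotal, this is Lemma 2. If it is pivotal, then $z_i\in S(\mathbf s^{i,0})$ and the flow increases by exactly 1. The cut $S(\mathbf s^{i,0})\setminus\{z_i\}$ has capacity at most $F(\mathbf s^{i,0})+1$ in $\mathbf s^{i,1}$, so it is a minimum cut there. Hence $a_i(\mathbf s^{i,1})=0$, which proves (5).

*Step 2: the quantity to be bounded.* Define

$$\theta_i=E_\nu[\xi_ia_i\mid s_1,\dots,s_{i-1}],\qquad W=E_\nu\sum_i\theta_i^2=E_\nu\sum_i\theta_i\xi_ia_i .$$

Apply (2) conditionally on $s_1,\dots,s_{i-1}$, first with $h=a_i$ and then with $h=1$. By (5), we get $E_\nu[\xi_i\mid s_1,\dots,s_{i-1}]=(1-e^\lambda)\theta_i$. The chain rule then gives

$$D\le(e^\lambda-1)^2W.\tag{6}$$

We will prove

$$W\le8D+65\,E_\nu(F+1).\tag{7}$$

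For $|\lambda|\le1/200$ we have $(e^\lambda-1)^2\le1.1\lambda^2$. So (6) and (7) give $D\le100\lambda^2E_\nu(F+1)$, and Lemma 4 finishes the proof.

*Step 3: a closure property.* For $I\subseteq\{1,\dots,k\}$, let $\rho(I)$ be the maximum flow from $\sigma$ to the set $\{z_l:l\in I\}$. Equivalently, $\rho(I)$ is the least capacity of a node set that contains $\sigma$ and omits these nodes. The function $\rho$ is monotone and integer valued. By acyclicity, if $I\subseteq\{1,\dots,i\}$ then $\rho(I)$ depends only on $s_1,\dots,s_{i-1}$.

Suppose that $a_l=0$ for all $l\in I$. Then:

(a) $\rho(I)\le F$;

(b) if $\rho(I\cup\{i\})=\rho(I)$, then $a_i=0$.

Claim (a) holds because $S$ omits every $z_l$ with $l\in I$. For (b), let $S'$ be a node set attaining $\rho(I\cup\{i\})$. The set $S\cup S'$ omits every $z_l$ with $l\in I$, so $\operatorname{cap}(S\cup S')\ge\rho(I)=\operatorname{cap}(S')$. Submodularity gives $\operatorname{cap}(S\cap S')\le\operatorname{cap}(S)$. Thus $S\cap S'$ is a minimum cut, which implies $S\subseteq S'$ and $z_i\notin S$.

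*Step 4: approximations to the cut.* Let $u_1,\dots,u_k$ be independent and uniform on $(0,1)$, and independent of $\mathbf s$. From now on $E$ averages over $\mathbf u$ and over $\mathbf s\sim\nu$.

Fix a level $j\ge0$, and call $i$ *marked* if $u_i\le4^j\theta_i^2$. Start with $I=\emptyset$, and for $i=1,\dots,k$ do the following.

1. Call $i$ a *mistake* if $a_i=0$ and $\rho(I\cup\{i\})>\rho(I)$.
2. If $i$ is a marked mistake, add it to $I$.
3. Using the current $I$, set $a_i^j=\mathbf 1[\rho(I\cup\{i\})>\rho(I)]$.

Each addition increases $\rho(I)$, so by (a) there are at most $F$ marked mistakes. By (b), $a_i^j-a_i$ is the indicator that $i$ is an unmarked mistake.

Whether $i$ is a mistake depends only on $\mathbf s$ and $u_1,\dots,u_{i-1}$. Given these, $i$ is marked with probability $\min(1,y)$, where $y=4^j\theta_i^2$. Since $y(1-y)_+\le\min(1,y)$, we obtain

$$E\sum_i\theta_i^2(a_i^j-a_i)\le4^{-j}E[\text{number of marked mistakes}]\le4^{-j}E_\nu F.\tag{8}$$

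The $\theta_i$ take finitely many values. So for some finite $J$, every $i$ with $\theta_i\ne0$ is marked at level $J$, and then $\theta_ia_i^J=\theta_ia_i$ for all $i$.

*Step 5: short descriptions.* Number the indices marked at level $j$ consecutively as $1,2,\dots$. Let $\Gamma_j$ be the set of numbers received by the marked mistakes. Then $|\Gamma_j|\le F$ and $E\max\Gamma_j\le4^jW$, with the convention $\max\emptyset=0$.

For any finite set $\Gamma$ of positive integers, rerun Step 4 with a different rule: add $i$ to $I$ exactly when $i$ is marked and its number lies in $\Gamma$. Call the output $a_i^{j,\Gamma}$. For fixed $\mathbf u$ and $\Gamma$, *this output depends only on $s_1,\dots,s_{i-1}$*. For $\Gamma=\Gamma_j$ it equals $a_i^j$.

Put $\beta=1/(12\cdot4^j)$ and

$$\ell_j(\Gamma)=\ln2+|\Gamma|\ln(2/\beta)+\beta\max\Gamma .$$

Describe $\Gamma$ by the gaps between its successive elements. Since $\sum_{d\ge1}e^{-\beta d}\le1/\beta$, we get $\sum_\Gamma e^{-\ell_j(\Gamma)}\le\frac12\sum_{r\ge0}2^{-r}=1$. Moreover,

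$$E\,\ell_j(\Gamma_j)\le\Lambda_j:=\ln2+\ln(24\cdot4^j)\,E_\nu F+W/12 .$$

*Step 6: chaining.* Set $a_i^{-1}=a_i^{-1,\Gamma}=0$ and $\Lambda_{-1}=0$. Fix $\mathbf u,\Gamma,\Gamma'$, and let

$$\omega_i=2^j\theta_i\big(a_i^{j,\Gamma}-a_i^{j-1,\Gamma'}\big).$$

This depends only on $s_1,\dots,s_{i-1}$. Under $\mu$ the $\xi_i$ are independent uniform signs, so

$$E_\mu\exp\sum_i(\omega_i\xi_i-\omega_i^2/2)\le1 .$$

Apply Lemma 3 to the pair $(\Gamma_j,\Gamma_{j-1})$ with length $\ell_j+\ell_{j-1}$, or to $\Gamma_0$ alone when $j=0$. Averaging over $\mathbf u$ gives

$$E\sum_i\theta_i\xi_i(a_i^j-a_i^{j-1})\le2^{j-1}E\sum_i\theta_i^2(a_i^j-a_i^{j-1})^2+2^{-j}(D+\Lambda_j+\Lambda_{j-1}).$$

For $j=0$, the first term on the right is at most $W/2$. For $j\ge1$, we have $(a_i^j-a_i^{j-1})^2\le(a_i^j-a_i)+(a_i^{j-1}-a_i)$. By (8), that term is then at most $\frac52\,2^{-j}E_\nu F$.

Sum over $0\le j\le J$. The left sides telescope to $W$. Hence

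$$
\begin{aligned}
W&\le\frac W2+\frac52E_\nu F+2D+\frac32\sum_{j\ge0}2^{-j}\Lambda_j\\
&=\frac{3W}4+2D+\Big(\frac52+3\ln96\Big)E_\nu F+3\ln2 .
\end{aligned}
$$

Since $4(\frac52+3\ln96)<65$ and $12\ln 2<65$, this proves (7). ∎

## 4 Monte-Carlo approximations

We return to the allocation problem. Let $m$ be the number of arcs plus $n$. We consider two cases.

- **General case:** $\alpha=128U^2(1+\ln m)^2$.
- **Acyclic case:** the network satisfies the assumptions of Theorem 2, allocations are integer vectors, and $\alpha=100$.

### 4.1 Monte Carlo evaluation

**Theorem 3** *In either case, for every fixed allocation $\mathbf x$:*

- $P\big(|Q_N(\mathbf x)-Q(\mathbf x)|\ge\epsilon\Delta B\big)\le2e^{-\epsilon^2BN/(16\alpha)}$;
- *this probability is at most $\delta$ when $N\ge\frac{16\alpha}{\epsilon^2B}\ln\frac2\delta$.*

**Proof.** In the network for $F_z$, only the terminal arcs can have capacity below 1, and there are at most $n$ of them. Also $F_z\le B/2$. By Theorem 1 or Theorem 2, each $F_z$ satisfies (1) with $\gamma\le B/2+n+1\le2B$.

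By Lemma 1, $g/\Delta$ is an average of the $F_z$. Jensen's inequality gives

$$E e^{\lambda(g-Eg)/\Delta}\le e^{4\alpha B\lambda^2}\qquad\text{for }|\lambda|\le1/(2\alpha).$$

The error $Q_N-Q$ is the average of $N$ independent copies of $g-Eg$. Apply Markov's inequality with $\lambda=\pm\epsilon/(8\alpha)$. ∎

Hoeffding's inequality, as used in [11], has no factor $B$ in the exponent. This factor pays for the union bound over allocations.

### 4.2 Monte Carlo optimization

**Theorem 4** *Let $\mathbf X$ be finite. In either case:*

- $P\big(Q(\mathbf x^*)-Q(\mathbf x_N^*)\ge\epsilon\Delta B\big)\le2|\mathbf X|e^{-\epsilon^2BN/(64\alpha)}$;
- *for integer allocations, this probability is at most $\delta$ when $N\ge\frac{64\alpha}{\epsilon^2}\big(1+\frac1B\ln\frac2\delta\big)$.*

**Proof.** If $|Q_N-Q|<\epsilon\Delta B/2$ throughout $\mathbf X$, then the loss is less than $\epsilon\Delta B$. Apply Theorem 3 with $\epsilon/2$ and take a union bound. For integer allocations, $|\mathbf X|\le\prod_v(1+c_v)\le e^B$. ∎

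In the acyclic case, the required sample size does not grow with the network at all.

**Theorem 5** *In the general case, for any $\mathbf X\subseteq\prod_v[0,c_v]$:*

- $P\big(Q(\mathbf x^*)-Q(\mathbf x_N^*)\ge\epsilon\Delta B\big)\le2(9/\epsilon)^ne^{-\epsilon^2BN/(256\alpha)}$;
- *this probability is at most $\delta$ when $N\ge\frac{256\alpha}{\epsilon^2}\big(\frac nB\ln\frac9\epsilon+\frac1B\ln\frac2\delta\big)$.*

**Proof.** Round each $x_v$ down to a multiple of $\epsilon c_v/8$. The resulting grid has at most $(9/\epsilon)^n$ points. Rounding changes each $F_z$ by at most $\epsilon B/8$. By Lemma 1, it changes the sample mean of $g-Eg$, which equals $Q_N-Q$, by at most $\epsilon\Delta B/4$.

Apply Theorem 3 with $\epsilon/4$ at every grid point. Outside an event of the stated probability, $|Q_N-Q|<\epsilon\Delta B/2$ throughout $\mathbf X$. ∎

Since $n\le B$, Theorem 5 gives the polylogarithmic bound announced in the introduction.

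### 4.3 Practical considerations

**Subselection.** Hauskrecht and Singliar propose solving $K$ small sample problems and choosing among the $K$ solutions on a fresh sample. By Theorem 4, a fresh sample of size $\lceil 64\alpha\ln(2K/\delta)/(\epsilon^2B)\rceil$ finds the best candidate to within $\epsilon\Delta B$. When $B$ is large compared with $\alpha\ln(2K/\delta)/\epsilon^2$, one configuration is enough.

**Common causes of failure.** Suppose failures are independent only conditionally on a variable with $H$ values, such as the weather or the state of a few very large links. Condition on its $N$ sampled values. The proofs above then bound the uniform distance between the sample mean of $g$ and its conditional expectation.

Because $0\le g\le\Delta B/2$, the remaining error is at most $\Delta B/2$ times the total variation distance between the empirical and true distributions of that variable. The sample bounds of Theorems 4 and 5 therefore hold, up to constants, after adding $(H+\ln(1/\delta))/\epsilon^2$.

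### 4.4 Example

The rate $1/\epsilon^2$ cannot be improved, even for large networks. Take $n/2$ disjoint producer–consumer pairs with unit capacities. Join each pair by a unit arc that works with probability $1/2+\beta$, where $\beta=20\epsilon<1/2$.

Let the second-stage prices be 0 for producers and 1 for consumers. In the first stage, buy at $1/4$ and sell at $3/4$. Then $\Delta B=n$, and a pair earns

$$s\min(x^{in},x^{out})-(x^{in}+x^{out})/4 .$$

The optimal allocation earns $\beta$ per pair in expectation. The sample optimizer allocates nothing to a pair whose arc works in fewer than half of the samples. For a fair coin, that event has probability at least $1/4$. By Pinsker's inequality, its probability here is at least $1/4-\beta\sqrt{2N}$, which is at least $1/8$ when $N\le1/(128\beta^2)$.

The pairs are independent. So with probability tending to 1 as $n$ grows, more than $n/20$ pairs receive nothing, and the loss exceeds $\epsilon\Delta B$. Theorem 4 is therefore optimal up to a constant factor in the acyclic case, for fixed $\delta$.

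## 5 Conclusions

We have shown that the maximum flow of a network with independently failing links of comparable capacity concentrates almost as well as a sum of independent variables, whatever the topology. As a result, the sample size for Monte Carlo resource allocation drops from linear in the number of terminals to polylogarithmic in the size of the network. For integer allocations in acyclic networks with unit unreliable links, it is independent of the network. We have not optimized the constants, so the bounds describe growth rates and are not practical sample sizes.

Two questions remain open. We do not know whether the factor $\log^2m$ is needed for networks with cycles or with larger unreliable links. We also do not know whether $U^2$ can be replaced by $U$, which parallel arcs of capacity $U$ show to be necessary. The bound $\operatorname{Var}F=O(U\cdot EF)$ for all networks would settle both questions for the variance.
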